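\documentclass[10pt,a4paper]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Nb}{\mathrm{Nb}}
\newcommand{\out}{\mathrm{out}}

\begin{document}
\title{Overlapping Motif Correlation Clustering with Polynomial Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{overlapping motif correlation clustering}, every set of $2$ to $k$ vertices carries a similarity weight in $[0,1]$, and one seeks overlapping clusters that contain the similar sets and avoid the dissimilar ones. The number of clusters is unrestricted, but each vertex may lie in at most $p$ of them. For every $k\ge2$ and $p\ge10$, we show that it is NP-hard to approximate the optimum within $n^{1-\eps}$. Our main result is that a \emph{polynomial} increase in the overlap removes this barrier. For fixed $k$ and $p$, a randomized algorithm places each vertex in $c_kp^{O(k)}$ clusters and pays at most $c_kp^{O(k)}$ times the optimal cost for overlap $p$, where $c_k$ depends only on $k$. For fixed $\eps>0$, the cost ratio drops to $1+\eps$ with quasi-polynomial overlap $p^{O_{k,\eps}(\log p)}$. The expected running time is polynomial, with an exponent that depends on $k$, $p$ and $\eps$. The guarantees hold for any mixture of motif sizes, and they yield an approximation algorithm for edge-triangle clique covers with few cliques at each vertex.
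\end{abstract}

\section{Introduction}

A large social network has many communities, while a typical member belongs to only a few. A natural model therefore limits the number of communities \emph{per vertex}, which we call the \emph{overlap}, and leaves their total number free. Bonchi, Gionis and Ukkonen~\cite{BGU} built this constraint into correlation clustering~\cite{BBC}. Li, Dau, Puleo and Milenkovic~\cite{LDP} argued that communities should explain triangles and other motifs as well as edges, and they formulated motif versions of both disjoint and overlapping correlation clustering.

The two versions have fared differently. For disjoint clusters there are constant-factor algorithms for every fixed motif size~\cite{LDP,LPM,GVW}. For overlapping clusters one has local search~\cite{BGU}, simulated annealing~\cite{LDP,Tso} and integer programming~\cite{MS}. Worst-case approximation is obstructed by the NP-completeness of deciding whether a graph can be represented without error at a given overlap~\cite{PRT}. The question that remains is quantitative: how much additional overlap does an efficient algorithm need in order to compete with the best clustering of overlap $p$?

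Here we prove that a polynomial in $p$ suffices, and that a quasi-polynomial suffices to come within $1+\eps$ of the optimal cost. The main difficulty is to avoid an exponential loss. A vertex in $p$ communities may lie in $2^p-1$ of their intersections, and the communities themselves need not be determined by the data. We therefore keep two kinds of quantities apart. The number of sets that contain a vertex stays polynomial in $p$ throughout our construction, until the final step that achieves $1+\eps$. The number of pieces needed to describe a community is allowed to be exponential, and only its logarithm enters the overlap.

The paper is organized as follows. Section~\ref{sec:back} reviews earlier work. Section~\ref{sec:form} defines the problem and states the results. Section~\ref{sec:alg} describes the four stages of the algorithm and derives the main theorem from one lemma for each stage. The Appendix proves these lemmas and the hardness result.

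\section{Overlapping Correlation Clustering and Clique Covers}\label{sec:back}

An overlapping clustering assigns to each vertex $v$ a set of labels, namely the clusters that contain $v$. A set of vertices is predicted to be similar if its members have a common label. Predicting exactly the edges of a graph amounts to covering the edges by cliques. Predicting exactly its edges and triangles gives the \emph{edge-triangle clique covers} of~\cite{LDP}. The least overlap of an edge clique cover is the \emph{local clique cover number}, whose computation is NP-complete~\cite{PRT}.

Published guarantees for related problems rest on different assumptions. Boolean matrix factorization has approximation schemes when the \emph{total} number of labels is fixed~\cite{Ban,Fom}. Sparse label sets can be recovered from their intersection graph when they are random~\cite{CSTZ}. There is a $7$-approximation when additional memberships are charged in the objective~\cite{Ben}, and there are bicriteria algorithms when the input prescribes the label of each hyperedge~\cite{CLSV}. We know of no published worst-case approximation guarantee for the problem considered here with general $p$.

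Our tools include the sunflower lemma~\cite{ER}, Beck--Fiala rounding~\cite{BF}, the algorithmic local lemma~\cite{MT}, cut decompositions~\cite{FK} and multiplicative weights~\cite{FS}. Two ideas are borrowed from recent work on ordinary correlation clustering: using a rough solution to confine the search for a near-optimal one~\cite{CLLN}, and linear programs (LPs) with one variable per cluster~\cite{Cao}.

\section{Overlapping Motif Correlation Clustering}\label{sec:form}

\subsection{Problem Formulation}

Let $|V|=n$. A \emph{motif} is a set $K\subseteq V$ with $2\le|K|\le k$. The input consists of a rational weight $w_K\in[0,1]$ for every motif and rational relevance factors $\lambda_2,\dots,\lambda_k\ge0$. A \emph{clustering} $\C$ is a family of subsets of $V$, and its \emph{overlap} is the largest number of members containing one vertex. Let $[\C]$ be the set of motifs that are \emph{covered}, that is, contained in a member of $\C$. Define
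\[
\mathrm{cost}(\C)=\sum_{K\in[\C]}\lambda_{|K|}(1-w_K)+\sum_{K\notin[\C]}\lambda_{|K|}w_K ,
\]
and let $\OPT_p$ be the least cost at overlap at most $p$. For $k=2$ this is the set-intersection objective of~\cite{BGU}. For $p=1$ it is the mixed motif objective of~\cite{LDP}.

\subsection{Hardness and Approximation Guarantees}

Larger motifs do not remove the need for additional overlap.

\begin{theorem}\label{thm:hard}
Fix $k\ge2$, $p\ge10$ and $\eps>0$. It is NP-hard to approximate $\OPT_p$ within a factor $n^{1-\eps}$, even if $\lambda_k$ is the only nonzero relevance factor and $w$ is the indicator of the cliques of a graph.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Our main result is the following. Constants in $O(\cdot)$ are absolute, and subscripts show any dependence.

\begin{theorem}\label{thm:main}
Fix $k,p\ge2$ and $0<\eps<1/4$. There are randomized algorithms that run in expected polynomial time and, with probability at least $2/3$, return
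\begin{enumerate}
\item[(a)] a clustering of overlap $c_kp^{O(k)}$ and cost at most $c_kp^{O(k)}\,\OPT_p$;
\item[(b)] a clustering of overlap $p^{O_k(\eps^{-2}\log(p/\eps))}$ and cost at most $(1+\eps)\OPT_p$.
\end{enumerate}
The bounds do not depend on $n$, the weights or the relevance factors. The exponent of the running time depends on $k$, $p$ and $\eps$.
\end{theorem}

Since $\OPT_2\le\OPT_1$, the theorem also applies to $p=1$. Applying (a) to the clique indicator of a graph, with all $\lambda_t=1$, gives a statement about exact covers.

\begin{corollary}
Fix $k,p\ge2$. Suppose that the cliques of sizes $2,\dots,k$ in a graph can be covered by a family of cliques of overlap $p$. Then such a family of overlap $c_kp^{O(k)}$ can be found in randomized polynomial time.
\end{corollary}

The algorithms are not intended to be practical, and we have not optimized the exponents. We do not know whether overlap $O_k(p)$ suffices in (a), or whether polynomial overlap suffices in (b).

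\section{The Approximation Algorithm}\label{sec:alg}

For the analysis, fix an optimal clustering $(A_a)$. Put $\ell(v)=\{a:v\in A_a\}$, and let $A(T)=\bigcup_{a\in T}A_a$ for a set $T$ of labels. Let $H$ be the set of motifs covered by $(A_a)$, let $W=\{K:w_K>1/2\}$, and write $\OPT=\OPT_p$. The \emph{mass} of a family $F$ of motifs is $\mu(F)=\sum_{K\in F}\lambda_{|K|}$. Then
\begin{equation}\label{eq:HW}
\mu(H\sd W)\le2\,\OPT .
\end{equation}
A quantity is \emph{moderate} if it is at most $\exp(O_k(p^{O(1)}))$. Each moderate bound below is an explicit function of $k$ and $p$, so the algorithm may use it. All algorithms in the lemmas run in expected polynomial time when their parameters are fixed.

\subsection{A Dictionary and a First Clustering}

The first stage concerns noisy unions of unknown sets. Its output has polynomial overlap, at the price of long descriptions.

\begin{lemma}\label{lem:dict}
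Let sets $f_i\subseteq V$, $i\in I$, be given. Let $(A_a)$ be any unknown family of overlap at most $p$, and let $T_i$ be unknown sets of at most $p$ labels. One can compute a family $\D$ of overlap $O(p^4\log p)$ and subfamilies $\LL_i\subseteq\D$ of moderate size such that, for a moderate $\Lambda_0$,
\[
\E\sum_i\Big|f_i\sd\bigcup\LL_i\Big|\le\Lambda_0\sum_i|f_i\sd A(T_i)| .
\]
\end{lemma}

The second stage assembles pieces of the dictionary sets into clusters.

\begin{lemma}\label{lem:first}
One can compute a clustering $\M$ of overlap $c_kp^{O(k)}$ with $\E\,\mu([\M]\sd W)\le\Lambda_1\OPT$, where $\Lambda_1$ is moderate.
\end{lemma}

\subsection{Enlarging and Refining the Clusters}

The third stage adds clusters until almost every useful motif is covered. It needs a number of rounds that is only logarithmic in $\Lambda_1$.

\begin{lemma}\label{lem:env}
One can compute a clustering $\M^+$ of overlap $q\le c_kp^{O(k)}\eps^{-2}$ such that
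\[
\E\,\mu\big((H\cap W)\setminus[\M^+]\big)\le2\eps\,\OPT,\qquad \E\,\mu([\M^+]\setminus W)\le O_{k,p,\eps}(1)\,\OPT .
\]
\end{lemma}

The last stage optimizes inside each cluster $C$. Let $b(C)$ be the mass of the motifs in $C$ that do not belong to $H\cap W$.

\begin{lemma}\label{lem:local}
Fix $\delta>0$. Given $C\subseteq V$ and coefficients $c_K$ for the motifs in $C$, with $|c_K|\le\lambda_{|K|}$ and $c_K\le0$ for $K\in W$, one can compute a clustering $h$ of $C$ of overlap at most $p$ such that, with probability at least $1-2^{-n}$,
\[
\sum_{K\in[h]}c_K\le\sum_{K\in H,\,K\subseteq C}c_K+\delta\,b(C).
\]
\end{lemma}

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1 Overlapping Motif Correlation Clustering}\\
1: Compute a dictionary, and from it $\M$ (Lemmas~\ref{lem:dict} and~\ref{lem:first});\\
2: Enlarge $\M$ to $\M^+$ (Lemma~\ref{lem:env});\\
3: Compute a list of clusterings of each $C\in\M^+$, using Lemma~\ref{lem:local} and multiplicative weights;\\
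4: For (a), replace each $C$ by a random clustering from its list;\\
\quad\ for (b), replace each $C$ by a threshold vote of $s$ random clusterings from its list;\\
\textbf{Output:} All resulting clusters.\\
\hline
\end{tabular}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $a_K=\lambda_{|K|}(1-2w_K)$, so that $\mathrm{cost}(\C)=\sum_K\lambda_{|K|}w_K+\sum_{K\in[\C]}a_K$.

\emph{Computing the lists.} For each $K\in[\M^+]\cap W$, designate one cluster of $\M^+$ that contains $K$. For each $K\in[\M^+]\setminus W$, run the multiplicative weights algorithm with the at most $q$ clusters containing $K$ as experts. In each round, split $a_K$ among the clusters containing $K$. If $K\in W$, the designated cluster receives all of it. Otherwise it is split according to the current distribution of $K$. Apply Lemma~\ref{lem:local} to every $C\in\M^+$ with the resulting coefficients. Expert $C$ of $K$ gains $1$ if the clustering returned for $C$ covers $K$, and $0$ otherwise. After $O(\delta^{-2}\log(2q))$ rounds, the average expected gain of each $K$ is within $\delta$ of that of its best expert~\cite{FS}.

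Let $y_C(K)$ be the fraction of rounds in which the clustering of $C$ covers $K$. For $K\in[\M^+]$, let $y_K$ be the value $y_C(K)$ at the designated cluster if $K\in W$, and $\max_Cy_C(K)$ otherwise. Set $y_K=0$ outside $[\M^+]$. Assume that no call to Lemma~\ref{lem:local} fails. Summing over clusters and averaging over rounds gives
\[
\sum_Ka_Ky_K\le\sum_{K\in H\cap[\M^+]}a_K+\delta\sum_{C\in\M^+}b(C)+\delta\,\mu([\M^+]\setminus W).
\]
The first term on the right is at most $\sum_{K\in H}a_K+\mu((H\cap W)\setminus[\M^+])$. Also, $\sum_Cb(C)\le q\,\mu([\M^+]\setminus W)+2q\,\OPT$. Let $\rho_K=1-y_K$ for $K\in W$, and $\rho_K=y_K$ otherwise. By Lemma~\ref{lem:env}, a small enough $\delta=\delta(k,p,\eps)$ makes the expectation of
\begin{equation}\label{eq:frac}
\sum_K\lambda_{|K|}\min\{w_K,1-w_K\}+\sum_K|a_K|\rho_K
\end{equation}
at most $(1+3\eps)\OPT$. Call $K$ \emph{wrong} in a clustering $\C$ if $K\in[\C]\sd W$. The cost of $\C$ is given by \eqref{eq:frac} with $\rho_K$ replaced by the indicator that $K$ is wrong.

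\emph{Part (a).} Take $\eps=1/5$, and draw one clustering from each list. The union has overlap at most $pq$, and $K$ is wrong with probability at most $q\rho_K$. The expected cost is at most $2q\,\OPT$.

\emph{Part (b).} Draw $s=\lceil2\eps^{-2}\ln(8q/\eps)\rceil$ independent clusterings from each list, and draw one threshold $\theta$ uniformly from $[\eps,1-\eps]$. For each $C$, output all intersections of $\lceil\theta s\rceil$ clusters taken from distinct draws for $C$. These cover exactly the motifs that are covered in at least $\theta s$ of those draws. The total overlap is at most $q(p+1)^s$, as required.

Fix $K\in[\M^+]$ and write $\rho=\rho_K$. If $K\in W$, let $\xi$ be the fraction of draws that are wrong on $K$ in its designated cluster. Otherwise let $\xi$ be the largest such fraction over the clusters containing $K$. Each of these at most $q$ fractions has mean at most $\rho$. Given the draws, $K$ is wrong with probability at most $(\xi-\eps)^+/(1-2\eps)$. If $\rho\ge\eps/8$, Hoeffding's inequality gives
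\[
\E(\xi-\eps)^+\le(\rho-\eps/2)^++qe^{-s\eps^2/2}\le\rho .
\]
If $\rho<\eps/8$, the Chernoff bound gives
\[
\E(\xi-\eps)^+\le q(3\rho/\eps)^{\eps s}\le q(3\rho/\eps)2^{1-\eps s}\le\rho .
\]
Hence the expected cost is at most $(1+3\eps)\OPT/(1-2\eps)$.

The probability that some call to Lemma~\ref{lem:local} fails is exponentially small. By Markov's inequality, one run is within a factor $1+\eps$ of the bound on its expected cost with probability $\Omega(\eps)$. Return the best of $O(1/\eps)$ runs and rescale $\eps$.
\end{proof}

\section{Appendix}

\subsection{Proof of Hardness}\label{app:hard}

Satisfiability is NP-complete for clauses on at most three distinct variables when each variable occurs at most three times~\cite{Tov}. After removing pure variables and renaming literals, each variable occurs once negatively and once or twice positively.

For each variable take a \emph{gadget} consisting of a wheel with a hub and rim $1,\dots,8$, together with three \emph{ears}. The ears are new vertices adjacent to $\{1,2\}$, $\{4,5\}$ and $\{7,8\}$, respectively. Vertices $1$ and $7$ are terminals for the positive occurrences, and $4$ is the terminal for the negative one. For each clause with $r$ literals, identify its $r$ terminals and attach $p-(3r-1)$ pendant edges to the resulting vertex. Attach $p-4$ pendant edges to each hub. Call this graph $G$, let $n_0$ be its order, and call the gadgets and pendant edges its \emph{pieces}. Since terminals are pairwise nonadjacent, every clique with an edge lies in exactly one piece.

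The graph $G$ has an edge clique cover of overlap $p$ if and only if the formula is satisfiable. In such a cover, the eight spokes of a wheel are covered by at most four cliques. These are triangles, and their rim edges form either $\{23,45,67,81\}$, which we read as true, or $\{12,34,56,78\}$, which we read as false. A terminal needs at least two cliques in its gadget. It needs three if the rim edge at its ear belongs to the matching, which happens exactly when its literal is false. A clause vertex has only $3r-1$ cliques available, so it has a true literal. Conversely, given a satisfying assignment, use the four triangles, the three ear triangles, the remaining rim edges and the pendant edges. This has overlap at most $p$ and uses at most ten cliques per piece. The case $k=2$ follows, since the optimum is zero exactly for satisfiable formulas.

For $k\ge3$, add for each piece a \emph{block}, which is a clique of $L$ new vertices joined to all vertices of the piece. Let $w$ indicate the cliques of the new graph. If the formula is satisfiable, add each block to all cliques used in its piece. The overlap is at most $p$, and only $k$-cliques with at least three vertices of $G$ are wrong. The cost is $O_k(n_0^{k+1}L^{k-3})$.

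Conversely, suppose that a clustering of overlap $p$ has cost less than $(L/k)^{k-2}$. Retain $k-2$ random vertices of each block. A $k$-set with at most two vertices of $G$ survives with probability at most $(k/L)^{k-2}$, so for some choice no wrong set of this kind survives. For each piece, consider the clusters that contain its retained block vertices and an edge of the piece. Their traces on $G$ are cliques of the piece that cover its edges, and no cluster serves two pieces. Thus the formula is satisfiable. Taking $L$ to be a large power of $n_0$ gives the gap $n^{1-\eps}$. \qed

\subsection{Proof of the Dictionary Lemma}

A \emph{sunflower} with \emph{core} $T$ is a family of sets whose pairwise intersections all equal $T$. Any family of more than $p!(s-1)^p$ distinct sets of size at most $p$ contains a sunflower with $s$ members~\cite{ER}. If the label sets $T_1,\dots,T_s$ form a sunflower with core $T$ and $s>p$, then
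\begin{equation}\label{eq:core}
A(T_1)\cap\dots\cap A(T_s)=A(T),
\end{equation}
because a vertex of the intersection outside $A(T)$ would have $s$ labels. Put $N=p!p^p+1$ and $D_0=p!N^p$.

\paragraph{Estimating the errors.} Maintain integers $r_i$, initially zero, and call $i$ \emph{sound} if $|f_i\sd A(T_i)|\le r_i$. The procedure below has two possible outcomes. Either it returns the required families, with $|f_i\sd\bigcup\LL_i|$ at most a moderate multiple of $r_i$ for every $i$, or it \emph{accuses} a random index that is unsound with probability at least $1/(5pN^p)$. After an accusation of $i$, increase $r_i$ by one and start again. An index $i$ can be accused while unsound at most $|f_i\sd A(T_i)|$ times. Thus the expected number of accusations, which is the expected final value of $\sum_ir_i$, is at most $5pN^p\sum_i|f_i\sd A(T_i)|$. It remains to describe the procedure.

\paragraph{Levels.} We construct \emph{objects} at levels $j=0,\dots,p$. An object $Z$ at level $j$ has a set $f_Z$, a radius $r_Z$ and a support of at most $N^j$ indices. It is sound if every index in its support is sound. The objects at level $0$ are the indices. We maintain that each sound object at level $j$ has a label set $T_Z$ with
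\begin{equation}\label{eq:inv}
|T_Z|\le p-j,\qquad |f_Z\sd A(T_Z)|\le r_Z .
\end{equation}

Scan the objects of level $j$ in order of nondecreasing radius. If an earlier \emph{center} $Z'$ satisfies $|f_Z\sd f_{Z'}|\le2r_Z$, attach $Z$ to it. Otherwise make $Z$ a center. Distinct sound centers have distinct label sets.

For $j<p$, consider each set of $N$ centers. Let $r$ be their largest radius and $f$ the intersection of their sets. If the intersection of every $p+1$ of the sets has at most $2Nr$ vertices outside $f$, create an object at level $j+1$ with set $f$ and radius $3Nr$. Its support is the union of the $N$ supports, and it is a \emph{child} of the last of the $N$ centers. If it is sound, then $p+1$ of the $N$ label sets form a sunflower, whose core $T$ has at most $p-j-1$ labels. By \eqref{eq:core}, $|f\sd A(T)|\le2Nr+(p+1)r\le3Nr$. This maintains \eqref{eq:inv}.

For the analysis, consider the sound centers $Z$ of one level with $a\in T_Z$. Say that $Z$ \emph{owns} $a$ unless it is the last of $N$ such centers whose label sets form a sunflower. Each label has at most $D_0$ owners. If $a\in T_Z$ and $Z$ does not own $a$, then \eqref{eq:core} shows that the corresponding $N$ centers pass the test above. Hence $Z$ has a child $Z'$ with $|A_a\setminus f_{Z'}|\le Nr_Z$.

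\paragraph{The LP at one level.} A \emph{bundle} is a nonempty set $S$ of at most $D_0$ centers. The LP has nonnegative variables $x_{ZZ'}$ for the children $Z'$ of each center $Z$, and nonnegative variables $y_S$, $z_{vS}$, $d_{Zv}$ and $u_Z$. Write $z_v(Z)=\sum_{S\ni Z}z_{vS}$. Minimize $\max_Zu_Z$ subject to
\begin{gather*}
\sum_{Z'}x_{ZZ'}\le p,\qquad \sum_{S\ni Z}y_S\le p,\qquad z_{vS}\le y_S,\qquad\sum_Sz_{vS}\le p,\\
\sum_{v\in f_Z}d_{Zv}+\sum_{v\notin f_Z}z_v(Z)\le3pNr_Z,\\
u_Z+d_{Zv}+z_v(Z)+\sum_{Z':\,v\in f_{Z'}}x_{ZZ'}\ge1\qquad(v\in f_Z).
\end{gather*}
There is a feasible solution in which $u$ is the indicator of the unsound centers. Let $S_a$ be the set of owners of $a$. For nonempty $S_a$, set $y_{S_a}=1$ and set $z_{vS_a}=1$ for all $v\in A_a$. For a sound center $Z$, select the child found above for each $a\in T_Z$ that it does not own. Set $d_{Zv}=1$ for the vertices of $f_Z$ still unaccounted for. There are at most $(1+pN)r_Z$ of them, and $\sum_{v\notin f_Z}z_v(Z)\le pr_Z$.

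If the optimum exceeds $1/5$, LP duality provides a distribution $\pi$ on the centers with $\sum_Z\pi_Zu_Z>1/5$ for every feasible solution. Then $\pi$ gives probability more than $1/5$ to unsound centers. Draw a center from $\pi$ and accuse a uniform index of its support.

Otherwise fix an optimal solution. Each $v\in f_Z$ has $d_{Zv}\ge1/5$, or $z_v(Z)\ge1/5$, or lies in children of total $x$-weight at least $2/5$. At most $15pNr_Z$ vertices are of the first kind. We treat the third kind and then the second.

\paragraph{Selecting children.} Search exhaustively for at most $10p^3$ children of $Z$ that contain all but $60p^3Nr_Z$ vertices of the third kind. They exist if the unsound children have weight at most $1/5$. Indeed, by \eqref{eq:inv} and Markov's inequality, at most $30pNr_Z$ vertices lie in $f_{Z'}\setminus A(T_{Z'})$ for sound children $Z'$ of total weight at least $1/10$. Every other vertex of the third kind has a label $a$ that belongs to $T_{Z'}$ for sound children of total weight at least $1/(10p)$. There are at most $10p^3$ such labels. Choose one of these children for each label. It misses at most $3Nr_Z$ vertices of $A_a$, and the claim follows.

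If the search fails, draw a child with probability proportional to $x_{ZZ'}$ and accuse a uniform index of its support.

\paragraph{Selecting bundles.} Put $D_1=5pD_0$ and $D_2=4D_1^2+1$. The set $U_v=\{Z:z_v(Z)\ge1/5\}$ has at most $D_1$ members. Let $\Nb(Z)$ consist of $Z$ and the centers $Z'$ with $\sum_{S\ni Z,Z'}y_S\ge1/(20D_1)$. This relation is symmetric, and $|\Nb(Z)|\le D_2$. Call $Z$ \emph{allowed} at $v$ if $z_v(Z)\ge1/(20D_2)$.

For each $Z$, consider the families
\begin{equation}\label{eq:ranges}
\{S\ni Z:\ S\cap\Nb(Z)\subseteq P,\ |S\cap U'|\ge\tau\},\qquad P,U'\subseteq\Nb(Z),\quad1\le\tau\le D_0 ,
\end{equation}
that have $y$-weight at least $1/20$. All bundles containing $Z$ together have weight at most $p$. The greedy algorithm therefore hits all these families with at most $1+20p\ln(4^{D_2}D_0)$ bundles. For each chosen $S$, call $S\cap\Nb(Z)$ a \emph{tag}. By the symmetry of $\Nb$, every center lies in a moderate number of tags.

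We claim that, for every $v$ and every nonempty $U\subseteq U_v$, some tag contains at least $|U|/(20p)$ members of $U$ and consists of centers allowed at $v$. Weight the bundles by $z_{vS}$, and let $Z\in U$. The bundles containing $Z$ have weight at least $1/5$. Those that also contain a member of $U\setminus\Nb(Z)$ have weight at most $1/20$. The same is true of those containing a member of $\Nb(Z)$ that is not allowed at $v$. Moreover,
\[
\sum_{Z\in U}\ \sum_{S\ni Z:\ |S\cap U|<|U|/(20p)}z_{vS}\le\frac{|U|}{20}.
\]
So for some $Z\in U$, bundles of weight at least $1/20$ contain $Z$ and have none of these three defects. They belong to the family \eqref{eq:ranges} in which $P$ is the set of allowed members of $\Nb(Z)$, $U'=U\cap\Nb(Z)$ and $\tau=\lceil|U|/(20p)\rceil$. Since $y_S\ge z_{vS}$, this family was hit, which proves the claim.

Each vertex $v$ can now greedily cover $U_v$ with at most $1+20p\ln D_1$ tags whose members are allowed at $v$. For each tag, put into $\D$ the set of vertices that chose it. Over all levels, the overlap is $O(p^2\log D_1)=O(p^4\log p)$.

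Let $R_Z$ be the union of the dictionary sets of the tags containing $Z$. It contains every vertex of the second kind, and $|R_Z\setminus f_Z|\le60pND_2r_Z$ by the second line of the LP. Thus $f_Z$ differs from the union of $R_Z$ and its selected children in a moderate multiple of $r_Z$ vertices.

To form $\LL_i$, replace $i$ by its center, expand that center in this way, replace the children by their centers, and continue. At level $j$ this involves at most $(10p^3)^j$ centers, of radius at most $(3N)^jr_i$. The list size and the error factor are therefore moderate. \qed

\subsection{Proof of the Guarantee for the First Clustering}

The following lemma comes from the usual proof of the sunflower lemma.

\begin{lemma}\label{lem:part}
Suppose that each $v\in U$ has a set $L(v)$ of at most $q$ labels, and let $N\ge2$. In polynomial time, $U$ can be partitioned into \emph{groups} with at most $(qN)^q$ distinct cores. A group with core $S$ is either one vertex with $L(v)=S$, or $N$ vertices whose label sets pairwise intersect in $S$.
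\end{lemma}

\begin{proof}
Start with $S=\emptyset$. Remove groups with core $S$ as long as possible. A maximal set of remaining vertices with pairwise disjoint sets $L(v)\setminus S$ has fewer than $N$ members. Hence some set of fewer than $qN$ labels outside $S$ meets every remaining $L(v)$. Assign each vertex to one of these labels $a$ that it holds, and recurse with $S\cup\{a\}$. The recursion has depth at most $q$ and at most $(qN)^q$ nodes.
\end{proof}

A \emph{part} is the union of all groups with the same core. In a group or part, every label outside the core is held by at most a $1/N$ fraction of the vertices.

\paragraph{Atoms.} For $2\le t\le k$, let $W_t\subseteq V^t$ consist of the tuples whose entries all lie in one $t$-set of $W$. Define $H_t$ from $H$ in the same way, so that $H_t=\bigcup_{|A_a|\ge t}A_a^t$. Then $|W_t\sd H_t|$ is at most $t^t$ times the number of $t$-sets in $W\sd H$. For $Y\in V^{t-1}$, the set $\{v:(v,Y)\in H_t\}$ is a union of at most $p$ optimal clusters. Apply Lemma~\ref{lem:dict} to the sets $\{v:(v,Y)\in W_t\}$, separately for each $t$.

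Let $\D$ consist of the resulting dictionaries and all singletons, and let $L(v)=\{D\in\D:v\in D\}$. We have $|L(v)|\le q_1=O_k(p^5)$, and each $Y$ has a list $\LL(Y)$ of at most $m$ sets, with $m$ moderate. Call $x\in V^t$ \emph{clean} if, for every $i$,
\[
x\in H_t\iff L(x_i)\cap\LL(x_{-i})\ne\emptyset ,
\]
where $x_{-i}$ is $x$ without its $i$th entry. Let $e_t$ be the number of other tuples, which we call \emph{dirty}. By Lemma~\ref{lem:dict} and \eqref{eq:HW}, the expectation of $\Delta_0=\OPT+\sum_t\lambda_te_t$ is at most a moderate multiple of $\OPT$.

Put $c=1/(4kp)$ and $N=2kmq_1c^{-k}$. Partition each $D\in\D$ by Lemma~\ref{lem:part}, using $L$ and $N$, and call the parts \emph{atoms}. Each vertex lies in at most $q_1$ atoms. Because $\D$ includes the singletons, an atom has either one vertex or at least $N$ vertices. A \emph{box} is a product of $t$ atoms, which are its \emph{sides}.

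Let $B$ be any product of $t$ groups or parts for $L$ and $N$. Let $\alpha$ be the density of $H_t$ in $B$, and let $\delta$ be the density of the dirty tuples. Then
\begin{equation}\label{eq:dich}
(\alpha-tm/N)(1-\alpha)\le2t\delta .
\end{equation}
To see this, choose $x,x'\in B$ independently and uniformly, and change $x$ into $x'$ one coordinate at a time. On a line of $B$ in direction $i$, the condition $L(x_i)\cap\LL(x_{-i})\ne\emptyset$ holds either everywhere or with density at most $m/N$. It fails with probability at most $1-\alpha+\delta$. So step $i$ changes membership in $H_t$ with probability at most $2\delta+2(m/N)(1-\alpha+\delta)$. The sum of these probabilities is at least $2\alpha(1-\alpha)$, which gives \eqref{eq:dich}.

\paragraph{Heavy labels.} An optimal label $b$ is \emph{heavy} in an atom $P$ if $|A_b\cap P|\ge c|P|$. Each atom has at most $4kp^2$ heavy labels. Let $\widehat A_b$ be the union of the atoms in which $b$ is heavy. If $|A_b|<k$, these atoms are singletons and $\widehat A_b\subseteq A_b$.

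A \emph{$b$-box} is a box in $V^t$ with $|A_b|\ge t$ and with $b$ heavy in every side. A box is \emph{admissible} if it is a $b$-box for some $b$. In a $b$-box we have $\alpha\ge c^t$, so $1-\alpha\le4tc^{-t}\delta$ by \eqref{eq:dich}. Each tuple lies in at most $q_1^t$ boxes. Hence
\begin{equation}\label{eq:near}
\sum_{b:\,|A_b|\ge t}|\widehat A_b^{\,t}\setminus H_t|\le c_kp^{O(k)}e_t .
\end{equation}

Every box with $\alpha\ge1/2$ is admissible. Indeed, let $d_i(a)$ be the density of $A_a$ in the $i$th side. Then $\sum_ad_i(a)\le p$ and $\sum_{|A_a|\ge t}\prod_id_i(a)\ge1/2$. The labels that are not heavy in some side contribute at most $tcp\le1/4$ to the latter sum.

\paragraph{Two covering properties.} For the analysis, partition each $A_a$ using $L$ and $N$. Let $\Gamma(a)$ consist of the atoms of all dictionary sets that occur in its cores. Also partition each $\widehat A_b$ using $\ell$ and the group size $p+1$, and let $\mathrm{rel}(b)$ be the union of its cores. Both $\Gamma(a)$ and $\mathrm{rel}(b)$ have moderate size. We show that all but a moderate multiple of $e_t$ tuples $x\in H_t$ have the following properties.
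\begin{enumerate}
\item[(i)] If $|A_a|\ge t$ and $x\in A_a^t$, then $x$ lies in an admissible box with sides in $\Gamma(a)$.
\item[(ii)] If $|A_b|\ge t$ and $x\in\widehat A_b^{\,t}$, then $x\in A_a^t$ for some $a\in\mathrm{rel}(b)$ with $|A_a|\ge t$.
\end{enumerate}

For (i), call two vertices \emph{companions} if they share a group in the partition of a dictionary set or of an optimal cluster. Discard $x$ if replacing some of its entries by companions can produce a dirty tuple. This discards at most $((p+q_1)N)^te_t$ tuples.

For a remaining $x\in A_a^t$, let $G_i$ be the group of $x_i$ in $A_a$, with core $S_i$. The product of these groups lies in $H_t$. We replace its factors one at a time. For each $Y$ in the product of the current factors other than $G_i$, the list $\LL(Y)$ meets $L(v)$ for every $v\in G_i$. Since $m<N$, it meets $S_i$. Thus some $D\in S_i$ belongs to $\LL(Y)$ for at least a $1/q_1$ fraction of these $Y$. Replace $G_i$ by the group of $x_i$ in $D$. The new product is clean and has $\alpha\ge1/q_1>tm/N$. By \eqref{eq:dich}, it lies in $H_t$.

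At the end, $x$ lies in a box $B$ with sides in $\Gamma(a)$, and its \emph{grid}, the product of its groups in those sides, lies in $H_t$. It remains to count such tuples in boxes with $\alpha<1/2$. Let $\beta$ be the fraction of tuples of $B$ whose grid lies in $H_t$. At most an $N^t\delta$ fraction have a grid containing a dirty tuple.

Suppose that two tuples of $B$ differ in one coordinate and have clean grids. If the first grid lies in $H_t$, so does the second, because the two groups in that coordinate have the same core. Changing a random $x$ into a random $x'$ as before therefore gives $\beta(1-\alpha)\le(t+1)N^t\delta$. Summing over the boxes with $\alpha<1/2$ proves the count for (i).

For (ii), let $G$ be the group of $x_1$ in $\widehat A_b$. Apart from at most $(p+1)|\widehat A_b^{\,t}\setminus H_t|$ choices of $x$, we have $(v,x_{-1})\in H_t$ for every $v\in G$. At most $p$ labels $a$ satisfy $|A_a|\ge t$ and $x_{-1}\in A_a^{t-1}$. They cover $G$, so one of them lies in its core. Now apply \eqref{eq:near}.

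\paragraph{Short descriptions of the clusters.} For each $t$, take a family of admissible boxes of minimum cardinality that covers the tuples of $H_t$ satisfying (i) and (ii). For each $b$, this family has at most $|\mathrm{rel}(b)|\max_a|\Gamma(a)|^t$ $b$-boxes. Otherwise we could replace all its $b$-boxes by the admissible boxes with sides in $\Gamma(a)$, for $a\in\mathrm{rel}(b)$, and obtain a smaller cover.

Let $X_b$ be the set of sides of the $b$-boxes in these families, over all $t$. Then $|X_b|\le J$ for a moderate $J$. Each atom belongs to at most $4kp^2$ of the sets $X_b$, and $\bigcup X_b\subseteq\widehat A_b$.

\paragraph{The LP and its rounding.} For every set $X$ of at most $J$ atoms, let $\nu(X)$ be the mass of the motifs in $\bigcup X$ that are outside $W$. Over nonnegative variables, minimize
\[
\sum_X\nu(X)z_X+\sum_{K\in W}\lambda_{|K|}u_K
\quad\text{subject to}\quad
\sum_{X\ni P}z_X\le4kp^2,\qquad u_K+\sum_{X:\,K\subseteq\bigcup X}z_X\ge1 ,
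\]
for all atoms $P$ and all $K\in W$. By \eqref{eq:HW}, \eqref{eq:near} and the count above, the sets $X_b$ show that the optimum $\mathrm{LP}$ is at most a moderate multiple of $\Delta_0$.

Put $\gamma=1/(2q_1^k)$. A \emph{demand} is a nonempty set $Q$ of at most $k$ atoms with $\sum_{X\supseteq Q}z_X\ge\gamma$. If $u_K\le1/2$, then $K\subseteq\bigcup Q$ for some demand $Q$, since there are at most $q_1^k$ ways to choose an atom for each vertex of $K$.

Form the incidence matrix whose rows are the atoms and demands and whose columns are the sets $X$. Each column has at most $d=2(J+1)^k$ ones. Round $(2d/\gamma)z$ to a nonnegative integer vector by the Beck--Fiala procedure~\cite{BF}. That is, preserve the rows containing more than $d$ fractional variables. There are fewer such rows than fractional variables, so we can move in a direction that does not increase $\sum_X\nu(X)z_X$ until another variable becomes integral. Each row sum changes by at most $d$ in total.

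The result is a multiset of sets $X$, of total $\nu$-value at most $(2d/\gamma)\mathrm{LP}$. Each demand is contained in at least $d$ members. Each atom belongs to at most $\kappa d$ members, where $\kappa=8kp^2/\gamma+1$.

Put $R=\lceil\ln(\kappa d^2)\rceil+2$, and keep each member independently with probability $\min\{1,R/d\}$. The bad events are that a demand is contained in no kept member, or that an atom lies in more than $6\kappa R$ kept members. Each has probability at most $e^{-R}$ and shares variables with at most $\kappa d^2$ others. The Moser--Tardos algorithm~\cite{MT} avoids all of them in expected polynomial time, since $e\cdot e^{-R}(\kappa d^2+1)\le1$.

Let $\M$ consist of the sets $\bigcup X$ for the kept members $X$. Its overlap is at most $6q_1\kappa R=c_kp^{O(k)}$, and $\mu([\M]\sd W)\le(2d/\gamma+2)\mathrm{LP}$. This proves Lemma~\ref{lem:first}. \qed

\subsection{Proof of the Enlargement Lemma}

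For a family $F$ of motifs and a nonempty set $Y$ with $|Y|<k$, define the \emph{fiber} $F_Y=\{v\notin Y:Y\cup\{v\}\in F\}$. Note that $\sum_Y\lambda_{|Y|+1}|F_Y|\le k\mu(F)$.

Let $L$ be a labeling with at most $q$ labels per vertex, let $|A|\ge k$, and let $N\ge2kq$. Partition $A$ by Lemma~\ref{lem:part} into parts $U_1,\dots,U_r$ with cores $S_1,\dots,S_r$. A pattern $(j_1,\dots,j_t)$ is \emph{open} if $S_{j_1}\cap\dots\cap S_{j_t}=\emptyset$. A motif in $A$ is open if the parts of its vertices form an open pattern. Put
\[
\mathrm{vol}(A)=\sum_{t=2}^k\lambda_t\sum_{(j_1,\dots,j_t)\text{ open}}|U_{j_1}|\cdots|U_{j_t}| .
\]

\begin{lemma}\label{lem:cont}
Let $g(A)$ be the mass of the motifs in $A$ that have no common label.
\begin{enumerate}
\item[(a)] We have $\mathrm{vol}(A)\le2k^kg(A)$. The open motifs with a common label have mass at most $(kq/N)\mathrm{vol}(A)$.
\item[(b)] For every $F$ and $\eta\in(0,1)$ there are sets $\widehat U_j$, each a union of at most $1/\eta$ fibers, with $|\widehat U_j|\le\eta^{-2}|U_j|$ and the following property. The open members of $F$ that have a vertex in some $U_j\setminus\widehat U_j$ have mass at most
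\[
\eta\,\mathrm{vol}(A)+\eta r\sum_{Y\subseteq A}\lambda_{|Y|+1}|F_Y| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For an open pattern, every label has density at most $1/N$ in one of the factors. In each factor the densities of all labels sum to at most $q$. So at most a $tq/N\le1/2$ fraction of the tuples in the product have a common label. Every other tuple extends to a $t$-subset of $A$ with no common label, and each such subset accounts for at most $t^t$ tuples. This proves (a).

For (b), start with $\widehat U_j=\emptyset$. While some fiber of size at most $|U_j|/\eta$ contains at least $\eta|U_j|$ vertices of $U_j\setminus\widehat U_j$, add it to $\widehat U_j$. This happens at most $1/\eta$ times. Now count the open members $Y\cup\{v\}$ of $F$ with $v\in U_j\setminus\widehat U_j$. For given $Y$ and $j$, there are at most $\eta|U_j|$ choices of $v$ if $|F_Y|\le|U_j|/\eta$. Otherwise there are at most $|U_j|<\eta|F_Y|$ choices. Summing gives the two terms.
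\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
Let $q$ denote the overlap bound for $\M$. Put $F=W\setminus[\M]$ and $\Delta=\OPT+\mu([\M]\sd W)$. Then $\E\Delta\le\Lambda\,\OPT$ with $\Lambda=\Lambda_1+1$. Also $\mu(F)\le\Delta$ and $\mu(H\setminus[\M])\le2\Delta$. For $Q\subseteq V$, let $\out(Q)$ be the mass of the motifs in $Q$ that $\M$ does not cover.

\emph{Containers.} Apply Lemma~\ref{lem:cont} to each optimal cluster $A$ with $|A|\ge k$, using the labeling of $\M$ and $N=2kq$. Define its \emph{container} as
\[
Q_A=\bigcup_j\big\{v\in\widehat U_j:\ v\text{ has every label in }S_j\big\}.
\]
Each smaller optimal cluster is its own container. For fixed $\eta$, all containers belong to an explicit family of polynomially many \emph{candidates}, since each is specified by boundedly many vertices and clusters of $\M$.

Every member of $F$ inside $A$ is open, and $\sum_Ag(A)\le2p\Delta$. Each $Y$ lies in at most $p$ optimal clusters. Hence the members of $F$ that lie in some $A$ but not in $Q_A$ have mass $O_{k,p}(\eta)\Delta$. A motif in $Q_A$ that $\M$ does not cover lies in a product of sets $\widehat U_j$ with an open pattern. Thus $\sum_A\out(Q_A)\le4k^kp\,\eta^{-2k}\Delta$. Choose $\eta$, and then $\eta'>0$, so that the lost mass plus $\eta'\sum_A\out(Q_A)$ is at most $\eps\Delta/\Lambda$.

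\emph{One round.} Let $F'$ be the part of $F$ that is still uncovered. Use variables in $[0,1]$ for each candidate $Q$, each $v\in Q$, and each $K\in F'$ inside $Q$. Maximize
\[
\sum_{Q,K}\lambda_{|K|}y_{QK}-\eta'\sum_Q\out(Q)z_Q
\]
subject to
\[
y_{QK}\le x_{Qv}\ \ (v\in K),\qquad x_{Qv}\le z_Q,\qquad\sum_Qx_{Qv}\le p,\qquad\sum_Qy_{QK}\le1 .
\]
Select the containers, and set $x_{Qv}=1$ when $v\in A\cap Q$ for some $A$ with $Q_A=Q$. This shows that the optimum is at least $\mu(F'\cap H)-\eps\Delta/\Lambda$. The optimum is also nonnegative, so $\sum_Q\out(Q)z_Q\le\Delta/\eta'$.

For each $Q$, draw an independent uniform $\theta_Q\in(0,1]$ and form the cluster $\{v\in Q:x_{Qv}\ge\theta_Q\}$. Remove from these new clusters every vertex that lies in more than $2kp+1$ of them.

Before the removal, $K$ is covered with probability at least $(1-1/e)\sum_Qy_{QK}$. Condition on the first candidate, in a fixed order, whose cluster covers $K$. This can only decrease the probability that another new cluster contains a given vertex. By Markov's inequality, no vertex of $K$ is removed with conditional probability at least $1/2$. So the expected newly covered mass is at least a quarter of the optimum.

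\emph{Iteration.} Let $\M^+$ consist of $\M$ and the clusters from $R=\lceil16\eps^{-1}\ln(\Lambda/\eps)\rceil$ rounds. Its overlap is at most $q+(2kp+1)R$, and $\E\,\mu([\M^+]\setminus W)\le(1+R/\eta')\Lambda\,\OPT$.

Let $\phi_i$ and $\psi_i$ be the expectations of $\mu(F')$ and $\mu(F'\cap H)$ after $i$ rounds. Then
\[
\phi_i\le\psi_i+2\,\OPT,\qquad\phi_{i+1}\le\phi_i-(\psi_i-\eps\,\OPT)/4 .
\]
Suppose that $\psi_R>2\eps\,\OPT$. The same inequality then holds for all earlier $\psi_i$, and so $\phi_{i+1}\le(1-\eps/16)\phi_i$. This gives $\psi_R\le\phi_R\le\eps\,\OPT$, a contradiction.
\end{proof}

\subsection{Proof of the Guarantee inside One Cluster}

If $|C|<k$, exhaustive search proves Lemma~\ref{lem:local}. Otherwise apply Lemma~\ref{lem:cont} with $A=C$ and $L=\ell$, and with $F$ the family of motifs in $C$ that are outside $W$. Write $b=b(C)$. Then $g(C)\le b$ and $\mu(F)\le b$. We choose $N$ large, which bounds $r$, and then choose $\eta$ small. Both depend only on $k$, $p$ and $\delta$.

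\paragraph{A good solution with known containers.} Give each vertex of $U_j$ only the labels in $S_j$. By Lemma~\ref{lem:cont}(a), this changes the objective by $O_{k,p}(1/N)b$.

Let $U_1$ be a largest part. Whenever $|U_j|\ge\eta|U_1|$, reset $\widehat U_j=C$. Now $|\widehat U_j|\le r\eta^{-2}|U_j|$ for every $j$. Assign the \emph{type} $\tau(v)=j$ to $v\in U_j\cap\widehat U_j$. \emph{Move} every other vertex to type $1$, and give each $v$ the labels in $S_{\tau(v)}$. At most $r\eta|U_1|$ vertices move.

The objective can increase in two ways. First, a motif with $c_K>0$ may become covered. Such a motif is an open member of $F$ with a moved vertex, so Lemma~\ref{lem:cont}(b) bounds the total mass of these motifs by $O_k(r\eta)b$. Second, a motif containing a moved vertex may become uncovered. Its types form an open pattern, and type $1$ has grown by a factor of at most $1+r\eta$. These motifs therefore have mass at most $((1+r\eta)^k-1)\mathrm{vol}(C)$.

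For suitable $N$ and $\eta$, we have found a map $\tau$, with $v\in\widehat U_{\tau(v)}$ for all $v$, whose objective exceeds that of $H$ by at most $\delta b/2$.

\paragraph{Finding such a solution.} Enumerate $r$, the cores up to renaming of labels, and the sets $\widehat U_j$. There are polynomially many possibilities. For $x\in C^t$, let $c(x)$ be the coefficient of its set of entries if they are distinct, and $0$ otherwise. The objective of a map $\tau$ is
\begin{equation}\label{eq:obj}
\sum_Kc_K-\sum_{t=2}^k\frac1{t!}\sum_{(j_1,\dots,j_t)\text{ open}}\ \ \sum_{x\in\tau^{-1}(j_1)\times\dots\times\tau^{-1}(j_t)}c(x).
\end{equation}

We use the cut decomposition theorem of Frieze and Kannan~\cite{FK}. Fix $t$, an accuracy $\zeta>0$ and a failure probability. Given an array with entries in $[-1,1]$ on $X_1\times\dots\times X_t$, their randomized polynomial-time algorithm finds a linear combination of boundedly many indicators of product sets. Over every product set, the sum of this combination differs from that of the array by at most $\zeta\prod_i|X_i|$.

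For each open pattern with $\lambda_t>0$, apply the theorem to $c/\lambda_t$ on $\widehat U_{j_1}\times\dots\times\widehat U_{j_t}$. For the correct guess, substituting the decompositions changes \eqref{eq:obj} by at most
\[
\zeta(r\eta^{-2})^k\,\mathrm{vol}(C)\le\delta b/4
\]
for small enough $\zeta$. This holds simultaneously for all $\tau$ with $v\in\widehat U_{\tau(v)}$.

The sets $\widehat U_j$ and the factors of the product sets divide $C$ into boundedly many cells. The substituted objective depends only on the number of vertices of each type in each cell. We can therefore minimize it by enumerating these numbers. The minimizer has true objective within $\delta b/2$ of the solution constructed above.

Every guess yields a clustering of overlap at most $p$. Evaluate the true objective for each, repeat $O(n)$ times to reduce the failure probability, and return the best. \qed

\end{document}
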